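\documentclass{article}
\usepackage[hmargin=1.2in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hs}{\mathbb{H}}
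\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\Ch}{C^{\frac12}}
\allowdisplaybreaks

\title{The Exponential Cost of Nonconvex Gradient-Free Optimization\\ in Infinite Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants in the exponent, how many directional derivatives are needed to find an $\eps$-stationary point of a smooth nonconvex risk on a Hilbert space. Smoothness alone permits no finite bound, so we assume that the risk is \emph{tame}: its gradient preserves some positive order of regularity relative to a pre-basis. For tame risks with constant $L$ and initial gap $\Delta$, the worst-case cost is $\exp(\Theta(L\Delta/\eps^2))$, the exponential of the cost with exact gradients. The random gradient-free method of Peixoto, Csillag, da Costa and Saporito attains it when its random dimension has a suitable power-law tail. If a minimizer satisfies a source condition of order $b$, the cost becomes $\exp(\Theta(\eps^{-2/(1+b)}))$. We show that a broad class of integral functionals on Sobolev spaces is tame, and that the cost is already $\exp(\Theta(\eps^{-2}))$ for semilinear Poisson equations on a square whose nonlinearity has Hardy-critical growth at the boundary. Finally, with quasi-uniform Mat\'ern centers, power-law tails and decreasing learning rates, we prove that the method drives the nonconvex Hamilton--Jacobi--Bellman risk of Peixoto et al.\ to zero almost surely.
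\end{abstract}

\section{Introduction}

Nonlinear differential equations, control problems and inverse problems are often posed as
\begin{equation}\label{eq:problem}
    \min_{h\in\Hc}\risk(h),
\end{equation}
with $\Hc$ an infinite-dimensional separable Hilbert space and $\risk$ differentiable but not convex. The standard goal is then an \emph{$\eps$-stationary point}, that is, an $h$ with $\norm{\nabla\risk(h)}\le\eps$. If $\nabla\risk$ is $L$-Lipschitz and $\risk(0)-\inf\risk\le\Delta$, gradient descent finds one in $O(L\Delta/\eps^2)$ steps, and this is optimal \cite{carmon}.

This count treats a functional gradient as a unit of work, although it consists of infinitely many numbers. What one can evaluate directly is a directional derivative $D\risk(h;v)=\ip{\nabla\risk(h),v}$. Peixoto, Csillag, da Costa and Saporito \cite{fgfd} introduced Functional Gradient-Free Descent (FGFD), which uses only these, and proved that it converges for convex risks. They also reported that it works on a nonconvex Hamilton--Jacobi--Bellman (HJB) problem that lies outside their theory. This leaves open whether FGFD has any guarantee without convexity, and how well any method based on directional derivatives can do.

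We answer both questions for \emph{tame} risks, whose gradient is as regular as its argument in some weighted norm (Definition~\ref{def:tame}). For these, FGFD with a matching power-law distribution of dimensions and a small constant learning rate satisfies
\begin{equation}\label{eq:intro}
    \sum_{n=1}^\infty\frac1n\,\E\norm{\nabla\risk(h_n)}^2<+\infty
\end{equation}
(Theorem~\ref{thm:log}). This is the energy inequality of exact gradient descent with $\log n$ playing the part of time. The logarithm cannot be avoided: every randomized algorithm needs $\exp(\Omega(L\Delta/\eps^2))$ queries on this class (Theorem~\ref{thm:complexity}). A regular minimizer, which makes the convex problem polynomial, only lowers the power of $1/\eps$ in the exponent, and we find the new power (Theorem~\ref{thm:source}). The argument behind \eqref{eq:intro} also shows that the HJB risk of \cite{fgfd} tends to zero along FGFD, for suitable parameters (Theorem~\ref{thm:hjb}).

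\subsection{A motivating example: a semilinear Poisson equation}\label{sec:motivation}

Let $\Omega=(0,1)^2$ and $\varrho(\bx)=\dist(\bx,\partial\Omega)$. The solutions of $-\Delta u=f(\bx,u)$ that vanish on $\partial\Omega$ are the stationary points of
\begin{equation}\label{eq:energy}
    \risk(u)=\int_\Omega\Big[\frac12\abs{\nabla u(\bx)}^2-\int_0^{u(\bx)}f(\bx,s)\,\mathrm ds\Big]\mathrm d\bx
\end{equation}
on $\Hc=\Hs^1_0(\Omega)$, with $\ip{u,v}=\int_\Omega\nabla u\cdot\nabla v$. Suppose that $f$ is measurable in $\bx$ and that
\begin{equation}\label{eq:fclass}
    \abs{f(\bx,0)}\le1,\qquad
    \abs{f(\bx,s)-f(\bx,s')}\le\frac{\mu\abs{s-s'}}{\varrho(\bx)^2},\qquad
    \inf\risk\ge-1 .
\end{equation}
Hardy's inequality $\norm{u/\varrho}_{L^2}\le2\norm{u}$ makes $\nabla\risk$ Lipschitz with constant $1+4\mu$, and $2$ is the largest power of $\varrho$ for which such an inequality holds.

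Here $\norm{\nabla\risk(u)}$ is the $\Hs^{-1}$-norm of the residual of the equation, and a directional derivative tests the weak formulation against one function. Exact gradient descent reduces the residual to $\eps$ in $O(\eps^{-2})$ steps, each an exact Poisson solve. We will see in Theorem~\ref{thm:pde} that, for large $\mu$, the number of tests required in the worst case is $\exp(\Theta(\eps^{-2}))$. The lower bound holds however the trial and test functions are chosen, so it covers adaptive meshes and neural networks as well.

\subsection{Background: nonconvex gradient-free methods}

In $\R^d$, random gradient-free methods find $\eps$-stationary points with $O(dL\Delta/\eps^2)$ queries \cite{ghadimi,nesterov}. Lower bounds in which dimension and accuracy multiply are given in \cite{xia}. In function spaces, Csillag et al.\ \cite{csillag} obtain stationarity by refining the representation of each gradient until a computable error bound is small. Their rate counts descent steps, and does not bound the size of the representations. Sirignano, Spiliopoulos and Cohen \cite{ssc} prove global convergence of wide-network training for semilinear elliptic equations with bounded nonlinearity, using boundary conditions that keep the iterates bounded in $\Hs^2$. Derivative-free particle methods in Hilbert spaces are studied in \cite{huang}. We know of no earlier matching query bounds for the nonconvex problem \eqref{eq:problem}. Three issues stand in the way:
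\begin{enumerate}[label=(\roman*)]
\item Smoothness alone is not enough. No finite budget handles all the risks $\frac12\norm{h-u}^2$ with $\norm u=1$, since finitely many linear measurements do not locate $u$.\label{i:one}
\item The mean direction of FGFD is $C\nabla\risk$ for a compact operator $C$. The usual descent argument therefore controls only $\norm{\Ch\nabla\risk}$, which can tend to zero while $\norm{\nabla\risk}$ stays large.\label{i:two}
\item The convex analysis of \cite{fgfd} keeps the iterates near a regular comparison point. Without convexity there is no such bound, and the iterates may become arbitrarily rough.\label{i:three}
\end{enumerate}
Tameness addresses \ref{i:one}. For \ref{i:two} and \ref{i:three}, we use that the iterates can become rough only by decreasing the risk. Hardy's inequality for series then shows that, on logarithmic average, their roughness grows more slowly than $\norm{\Ch\nabla\risk}$ decays.

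\paragraph{Notation}
Given a pre-basis $b_1,b_2,\ldots$ of $\Hc$ (a linearly independent sequence with dense span), let $e_1,e_2,\ldots$ be its Gram--Schmidt orthonormalization and $\Bc_k=\spann\{b_1,\ldots,b_k\}$. For $a\in\R$ we put
\[
    \norm{h}_a^2=\sum_{i=1}^\infty i^a\ip{h,e_i}^2\in[0,+\infty].
\]
We write $g_n=\nabla\risk(h_n)$, and $\E_n$ for the expectation given all random choices made before step $n$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\eps$, on the iteration, or on the functions being estimated. When applied to a function, $\Delta$ is the Laplacian.

\section{Functional Gradient-Free Descent without convexity}

We use FGFD with the preconditioning recommended in \cite{fgfd} and with sample size equal to the sampled dimension. Fix a \emph{tail exponent} $a>0$. At step $n$, draw an independent $K_n\in\N$ with $\Pb[K_n\ge k]=t_k=k^{-a}$. Given $K_n=k$, set
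\begin{equation}\label{eq:update}
    h_{n+1}=h_n-\alpha_n\ghat_n,\qquad
    \ghat_n=\frac{t_k}{k}\sum_{m=1}^kD\risk(h_n;v_m)\,v_m,\qquad
    v_m=\sum_{i=1}^k\frac{z_{m,i}}{\sqrt{t_i}}\,e_i ,
\end{equation}
where the $z_{m,i}$ are independent standard Gaussians. The step costs $K_n$ directional derivatives.

Let $C$ be the operator with $Ce_i=\gamma_ie_i$, where $\gamma_i=\E[t_{K_1}\mid K_1\ge i]$, and let $\norm h_C=\norm{C^{-\frac12}h}$. By \cite[Lemma~1]{fgfd}, $t_i/2\le\gamma_i\le t_i$, so that $\norm h_a\le\norm h_C\le\sqrt2\norm h_a$.

\begin{lemma}\label{lem:moments}
The estimator in \eqref{eq:update} satisfies
\[
    \E_n[\ghat_n]=Cg_n,\qquad
    \E_n\norm{\ghat_n}_C^2\le6\norm{g_n}^2,\qquad
    \E_n\norm{\ghat_n}^2\le3\norm{\Ch g_n}^2 .
\]
\end{lemma}
\begin{proof}
The first two statements are \cite[Proposition~1 and Corollary~2]{fgfd}. For the third, let $S_k=\sum_{j\le k}\ip{g_n,e_j}^2/t_j$. The Gaussian fourth-moment formula gives, for $i\le k$,
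\[
    \E_n[\ip{\ghat_n,e_i}^2\mid K_n=k]
    =t_k^2\Big(\frac{S_k}{kt_i}+\Big(1+\frac1k\Big)\frac{\ip{g_n,e_i}^2}{t_i^2}\Big).
\]
As $t_i\ge t_k$, the sum over $i\le k$ is at most $3t_kS_k$. Finally, $\E_n[t_{K_n}S_{K_n}]=\sum_j\gamma_j\ip{g_n,e_j}^2$.
\end{proof}

The following condition takes the place of convexity.\footnote{The name refers to the tame estimates of Nash--Moser theory \cite{hamilton}. It is unrelated to o-minimality.}

\begin{definition}\label{def:tame}
Let $a,L>0$. A Fr\'echet differentiable risk is \emph{$(a,L)$-tame} if, for all $h,h'\in\Hc$,
\[
    \norm{\nabla\risk(h)-\nabla\risk(h')}\le L\norm{h-h'}
    \qquad\text{and}\qquad
    \norm{\nabla\risk(h)}_a\le L\,(1+\norm h_a).
\]
\end{definition}

The order $a$ may be arbitrarily small, and the risk need not have a minimizer or even a stationary point. Section~\ref{sec:pdes} verifies the condition for integral functionals.

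\begin{theorem}\label{thm:log}
Let $\risk$ be $(a,L)$-tame, $\norm{h_1}_a<+\infty$ and $\risk(h_1)-\inf\risk\le\Delta$. Run FGFD with tail exponent $a$ and constant learning rate $0<\alpha\le1/(3L)$. Then, for every $n_0\in\N$,
\begin{equation}\label{eq:log}
    \sum_{n=1}^\infty\frac{\E\norm{\nabla\risk(h_n)}^2}{n+n_0}
    \le22L\Delta+\frac{2L(1+\norm{h_1}_a)^2}{\alpha n_0}.
\end{equation}
In particular, $\min_{n\le N}\E\norm{g_n}^2=O(1/\log N)$, and $\liminf_n\norm{g_n}=0$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

When $a\le1$, a step has infinite expected cost. The total cost is nevertheless polynomial in the number of steps, with high probability.

\begin{corollary}\label{cor:budget}
In the setting of Theorem~\ref{thm:log}, with $\Delta>0$, put
\[
    n_0=\Big\lceil\frac{(1+\norm{h_1}_a)^2}{\alpha\Delta}\Big\rceil,\qquad
    N=\big\lceil(n_0+1)\exp(144L\Delta/\eps^2)\big\rceil .
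\]
Return $\hhat=h_n$, where $n\le N$ is drawn with probability proportional to $1/(n+n_0)$. With probability at least $2/3$, the point $\hhat$ is $\eps$-stationary and the run uses at most $N\lceil(6N)^{1/a}\rceil$ directional derivatives.
\end{corollary}
\begin{proof}
The right side of \eqref{eq:log} is at most $24L\Delta$, and $\sum_{n\le N}1/(n+n_0)\ge144L\Delta/\eps^2$. Hence $\E\norm{\nabla\risk(\hhat)}^2\le\eps^2/6$, and $\hhat$ fails to be $\eps$-stationary with probability at most $1/6$. By a union bound, $\max_{n\le N}K_n>\lceil(6N)^{1/a}\rceil$ also has probability at most $1/6$.
\end{proof}

For coercive risks one may also use lighter tails, including those with finite expected cost per step. The bound then has a smaller power of the logarithm.

\begin{proposition}\label{prop:light}
Let $\risk$ be $(a,L)$-tame and bounded below, with $\norm h^2\lesssim1+\risk(h)-\inf\risk$. Then FGFD with tail exponent $a'>a$, $h_1=0$ and constant learning rate $0<\alpha\le1/(3L)$ satisfies $\min_{n\le N}\E\norm{g_n}^2=O((\log N)^{-a/a'})$.
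\end{proposition}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

We now compare FGFD with arbitrary algorithms. A \emph{query} is any pair $(h,v)\in\Hc\times\Hc$, and it is answered with the exact values of $\risk(h)$ and $D\risk(h;v)$. An algorithm chooses its queries and its output as measurable functions of a random seed and of earlier answers. Its computation is unrestricted. The \emph{query complexity} $Q(\eps)$ of a class of risks is the smallest number of queries with which some algorithm returns an $\eps$-stationary point with probability at least $2/3$, for every risk in the class.

\begin{theorem}\label{thm:complexity}
Let $a,L,\Delta>0$, and consider the class of $(a,L)$-tame risks with $\risk(0)-\inf\risk\le\Delta$. For all sufficiently small $\eps$,
\[
    \log Q(\eps)\asymp\frac{L\Delta}{\eps^2},
\]
with constants depending only on $a$. The upper bound is attained by FGFD.
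\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

\begin{remark}
The same order in the exponent can be reached by gradient descent with step $1/L$ inside a single subspace $\Bc_k$, with $k$ exponentially large and chosen from $\eps$. Indeed, each such step at most doubles $1+\norm h_a$. Theorem~\ref{thm:log} says more: one run of FGFD, with a fixed sampling law and learning rate, serves all accuracies.
\end{remark}

The smooth convex bound of \cite[Theorem~4]{fgfd} assumes a minimizer $h^\star$ with $\norm{h^\star}_C<+\infty$. Since $\norm{\nabla\risk}^2\le2L(\risk-\inf\risk)$, it yields $\eps$-stationary points at polynomial cost. The next result gives the value of such a source condition when convexity is replaced by tameness.

\begin{theorem}\label{thm:source}
Let $a,b,L>0$, and consider the class of $(a,L)$-tame risks having a global minimizer with $\norm{h^\star}_b\le1$. For all sufficiently small $\eps$,
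\[
    \log Q(\eps)\asymp(L/\eps)^{\frac{2}{1+b}},
\]
with constants depending only on $a$ and $b$. The upper bound is attained by FGFD started from the best point of a finite net.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:source}.
\end{proof}

The power $2/(1+b)$ is smaller than both the power $2$ from descent alone and the power $2/b$ from exhaustive search alone. It is positive for every $b$, so no finite order of regularity of the minimizer restores polynomial cost.

\section{Using FGFD to solve nonlinear PDEs}\label{sec:pdes}

We treat three families of problems. The first shows that tameness holds under standard growth conditions. The second shows that a local PDE energy can be as hard as the general tame risk. The third is the HJB problem of \cite{fgfd}.

\subsection{Formal setup and parameters}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $\ell\in\N$. Following \cite{fgfd}, we give $\Hs^\ell(\Omega)$ its usual inner product and take for $b_i$ the Mat\'ern kernel of smoothness $\nu$ and fixed bandwidth centered at $\bx_i$. We require the centers to be \emph{quasi-uniform in $\Omega$}: they lie in $\Omega$, and the fill distance and the separation of $\{\bx_1,\ldots,\bx_k\}$ are both $\asymp k^{-1/d}$. This holds if each new center is at least half the current fill distance away from the previous ones.

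\begin{proposition}\label{prop:matern}
If $a>0$ and $\ell+ad/2<\nu+d/2$, this pre-basis satisfies $\norm h_a\asymp\norm h_{\Hs^{\ell+ad/2}(\Omega)}$.
\end{proposition}
\begin{proof}
Put $\tau=\nu+d/2$ and $r=(\tau-\ell)/d$. The native space of the kernel is $\Hs^\tau(\Omega)$ \cite{wendland}. The sampling inequality of \cite{arcangeli}, applied to the error of kernel interpolation, and the Bernstein inequality of \cite[Theorem~4.6]{sunling} give
\[
    \dist_{\Hs^\ell}(h,\Bc_k)\lesssim k^{-r}\norm h_{\Hs^\tau},
    \qquad
    \norm v_{\Hs^\tau}\lesssim k^r\norm v_{\Hs^\ell}\quad(v\in\Bc_k).
\]
By \cite[Chapter~7, Theorem~9.1]{devore}, these two inequalities imply that $\norm h^2+\sum_kk^{a-1}\dist(h,\Bc_k)^2$ is equivalent to the squared norm of the real interpolation space $(\Hs^\ell,\Hs^\tau)_{a/(2r),2}=\Hs^{\ell+ad/2}$. Since $\dist(h,\Bc_k)^2=\sum_{i>k}\ip{h,e_i}^2$, it is also equivalent to $\norm h_a^2$.
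\end{proof}

\subsection{Case I: Integral functionals on Lipschitz domains}

Write $\mathbf jh=(h,Dh,\ldots,D^{(\ell)}h)$. For measurable $\Lambda\subset\partial\Omega$ and $u_0\in L^2(\Lambda)$, consider
\begin{equation}\label{eq:integral}
    \risk(h)=\int_\Omega W(\bx,\mathbf jh(\bx))\,\mathrm d\bx+\frac12\norm{\Tr h-u_0}^2_{L^2(\Lambda)} .
\end{equation}
We assume that $W(\bx,\xi)$ is continuous for $\bx\in\overline\Omega$, bounded below and differentiable in $\xi$, with
\begin{equation}\label{eq:W}
    \abs{\nabla_\xi W(\bx,\xi)-\nabla_\xi W(\by,\xi')}\lesssim\abs{\xi-\xi'}+\abs{\bx-\by}(1+\abs\xi).
\end{equation}
This includes variational energies, as well as residual losses $W=\frac12F^2$ for which \eqref{eq:W} holds. No convexity, ellipticity or coercivity is assumed, and the highest derivatives may enter nonlinearly.

\begin{proposition}\label{prop:tame}
If $\nu+d/2>\ell$, there is $a_0>0$, depending only on $\Omega$, $\ell$ and $\nu$, such that for each $a\in(0,a_0)$ the risk \eqref{eq:integral} is $(a,L)$-tame for some $L$. Hence Theorem~\ref{thm:log} and Corollary~\ref{cor:budget} apply to it.
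\end{proposition}
\begin{proof}
See Appendix~\ref{app:tame}.
\end{proof}

\subsection{Case II: Semilinear Poisson equation}

We return to Section~\ref{sec:motivation}. As a pre-basis of $\Hs^1_0((0,1)^2)$ we take the functions $\sin(j\pi x_1)\sin(k\pi x_2)$, ordered by $j^2+k^2$.

\begin{theorem}\label{thm:pde}
There is an absolute constant $\mu_0$ with the following property. For each fixed $\mu\ge\mu_0$, the class of risks \eqref{eq:energy} satisfying \eqref{eq:fclass} has
\[
    \log Q(\eps)\asymp\eps^{-2}
\]
for all sufficiently small $\eps$. The upper bound holds for every $\mu>0$, and is attained by FGFD with any fixed tail exponent $a\in(0,1/2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pde}.
\end{proof}

The hard equation lives on a binary tree of squares that approach the boundary. A source in one square raises the solution in the two squares below it, and this switches on their sources. Each generation releases energy of order $\eps^2$, so there is room for about $\eps^{-2}$ generations. A residual of size $\eps$ can interrupt only a small fraction of the branches. Any approximate solution must therefore reflect the coefficients of exponentially many leaves.

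\subsection{Case III: Hamilton--Jacobi--Bellman equation}

Let $\Omega=(0,T)\times(-\bar X,\bar X)^d\subset\R^{1+d}$ and $B>0$. The risk of \cite[Section~3.4]{fgfd} on $\Hs^2(\Omega)$ is
\begin{equation}\label{eq:hjb}
    \risk(h)=\frac12\norm{\Fc(h)}_{L^2(\Omega)}^2,\qquad
    \Fc(h)=\partial_tu+\frac12\Delta u+\bx\cdot\nabla u+\frac{\abs\bx^2}{d}-\frac d4\psi(\nabla u).
\end{equation}
Here $u=(T-t)h+\abs\bx^2/d$, the operators $\nabla$ and $\Delta$ act on $\bx$, and $\psi(\bp)=\max_{\abs\bc\le B}(2\bc\cdot\bp-\abs\bc^2)$ is the truncated square used there. The terminal penalty vanishes by the form of $u$. The risk is Fr\'echet differentiable \cite[Proposition~5]{fgfd}.

No condition is imposed on the lateral boundary, so the risk does not control the $\Hs^2$-norm, and the a priori bounds used in \cite{ssc} are unavailable. We also do not have a Lipschitz gradient at our disposal. Even so, the comparison between roughness and dissipation gives global convergence.

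\begin{theorem}\label{thm:hjb}
Let $d\in\N$ and $a\ge1/2$. Use Mat\'ern kernels with quasi-uniform centers in $\Omega$ and $\nu+\frac{d+1}2>2+\frac{a(d+1)}2$. Run FGFD on \eqref{eq:hjb} from $h_1=0$, with tail exponent $a$ and deterministic, positive, non-increasing learning rates such that $\sum\alpha_n=+\infty$ and $\sum\alpha_n^2<+\infty$. Then $\risk(h_n)\to0$ almost surely.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hjb}.
\end{proof}

\begin{remark}
The conclusion concerns the residual. Without lateral data the equation on $\Omega$ does not single out the value function on $\R^d$, and we do not claim convergence to it. The experiment in \cite{fgfd} used the same risk with other parameters: a Poisson-type law, exterior centers and a constant learning rate.
\end{remark}

\section{Conclusion}

For tame nonconvex risks, replacing gradients by directional derivatives exponentiates the worst-case cost of finding a stationary point. FGFD with a matching power-law tail is optimal up to a constant in the exponent, and the worst case occurs for a scalar PDE in two dimensions. Our PDE lower bound uses a nonlinearity that is singular at the boundary, and we do not know the optimal rate for the regular integrands of Case~I. A rate for Theorem~\ref{thm:hjb}, and a description of the solutions that FGFD selects there, also remain open.

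\appendix
\section{Proofs of selected results}

\subsection{Proofs of Theorem~\ref{thm:log} and Proposition~\ref{prop:light}}\label{app:log}

Define
\[
    G_n=\E\norm{g_n}^2,\qquad D_n=\E\norm{\Ch g_n}^2,\qquad
    Y_n=\big(\E(1+\norm{h_n}_a)^2\big)^{\frac12},\qquad
    S=\sum_{n=1}^N\frac{G_n}{n+n_0}.
\]
These are finite by induction, using Lemma~\ref{lem:moments} and the linear growth of $\nabla\risk$. Smoothness and Lemma~\ref{lem:moments} give
\[
    \E_n\risk(h_{n+1})\le\risk(h_n)-\alpha\Big(1-\frac{3L\alpha}2\Big)\norm{\Ch g_n}^2
    \le\risk(h_n)-\frac\alpha2\norm{\Ch g_n}^2 .
\]
Thus $\E\risk(h_n)$ is non-increasing, and $\Dc=\sum_{n\ge1}D_n\le2\Delta/\alpha$.

Next we bound the roughness of the iterates. Write
\begin{equation}\label{eq:decomp}
    h_n=h_1-\sum_{m<n}\alpha_mCg_m-\sum_{m<n}\alpha_m(\ghat_m-Cg_m).
\end{equation}
By Lemma~\ref{lem:moments}, the last sum is a square-integrable martingale in the Hilbert space $(\Ch(\Hc),\norm\cdot_C)$. Also $\norm{Cg}_C=\norm{\Ch g}$. Therefore
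\[
    Y_n\le Y_1+\alpha\sum_{m<n}\sqrt{D_m}+\alpha\Big(6\sum_{m<n}G_m\Big)^{\frac12}.
\]
Divide by $n+n_0$ and take the Euclidean norm over $n\le N$. For the middle term, use Hardy's inequality $\sum_n(\frac1n\sum_{m\le n}x_m)^2\le4\sum_nx_n^2$. For the other two, use $\sum_{n>m}(n+n_0)^{-2}\le(m+n_0)^{-1}$. Cauchy--Schwarz then gives
\begin{equation}\label{eq:hardy}
    \sum_{n=1}^N\frac{Y_n\sqrt{D_n}}{n+n_0}
    \le\sqrt\Dc\,\Big(\frac{Y_1}{\sqrt{n_0}}+2\alpha\sqrt\Dc+\alpha\sqrt{6S}\Big).
\end{equation}
So far only smoothness has been used. Tameness gives
\[
    \norm{g_n}^2\le\norm{g_n}_C\norm{\Ch g_n}\le\sqrt2L(1+\norm{h_n}_a)\norm{\Ch g_n},
\]
whence $G_n\le\sqrt2LY_n\sqrt{D_n}$. Insert this in \eqref{eq:hardy}, and use $\Dc\le2\Delta/\alpha$ and $3L\alpha\le1$:
\[
    S\le2LY_1\sqrt{\frac{\Delta}{\alpha n_0}}+4\sqrt2L\Delta+2\sqrt{2L\Delta S}
    \le\Big(L\Delta+\frac{LY_1^2}{\alpha n_0}\Big)+4\sqrt2L\Delta+\Big(4L\Delta+\frac S2\Big).
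\]
Since $2(5+4\sqrt2)<22$, letting $N\to\infty$ proves \eqref{eq:log}. The last two claims of the theorem follow from the growth of the harmonic series.

For Proposition~\ref{prop:light}, define $C$ and $Y_n$ with $a'$ in place of $a$, and take $n_0=1$. Inequality \eqref{eq:hardy} still holds. Put $\vartheta=a/a'$ and $q=2\vartheta/(1+\vartheta)<1$. H\"older's inequality gives
\[
    \norm h_a\le\norm h^{1-\vartheta}\norm h_{a'}^\vartheta,\qquad
    \norm g^{1+\vartheta}\le\norm g_a\norm g_{-a'}^\vartheta .
\]
Coercivity bounds $\E\norm{h_n}^2$ uniformly, so tameness yields $\E\norm{g_n}_a^2\lesssim Y_n^{2\vartheta}$. Hence $G_n\lesssim(Y_n\sqrt{D_n})^q$. By H\"older's inequality and \eqref{eq:hardy}, $S\lesssim(\log N)^{1-q}(1+\sqrt S)^q$ for $N\ge2$. As $(1-q)/(1-q/2)=1-\vartheta$, we obtain $S\lesssim(\log N)^{1-\vartheta}$, which proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}

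The upper bound is Corollary~\ref{cor:budget} with $h_1=0$ and $\alpha=1/(3L)$, stopping the run if it would exceed the stated budget.

In all our lower bounds the risk is drawn at random, so we may fix the seed and treat the algorithm as deterministic. We use a standard fact about adaptive information, cf.\ \cite{tww}.

\begin{lemma}\label{lem:adaptive}
Let $\xi\in\R^N$ be standard Gaussian or uniform on the unit sphere. Let $w_1,\ldots,w_n$ be orthonormal, with $w_i$ a measurable function of $(\ip{w_j,\xi})_{j<i}$. Then $(\ip{w_i,\xi})_{i\le n}$ has the law of the first $n$ coordinates of $\xi$.
\end{lemma}
\begin{proof}
By induction on $i$, given the first $i$ answers, the component of $\xi$ orthogonal to $w_1,\ldots,w_i$ is standard Gaussian in that subspace, or uniform on its sphere of the remaining radius. So the conditional law of the next answer does not depend on the choice of $w_{i+1}$.
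\end{proof}

Arbitrary adaptive linear measurements reduce to orthonormal ones by Gram--Schmidt, with redundant measurements replaced by new ones.

\paragraph{The hard risk}
We use a chain in the style of \cite{carmon}, with its links placed in successive dyadic blocks $V_j=\spann\{e_i:2^j\le i<2^{j+1}\}$. Let $P_j$ be the projection onto $V_j$. Given $J\in\N$, put $u_j=e_{2^j}$ for $1\le j<J$, and let $u_J$ be a uniformly random unit vector of $V_J$. Fix smooth, non-negative, non-decreasing functions $\Psi,\Phi$ on $\R$ with compactly supported derivatives, such that
\[
    \Psi=0\text{ on }(-\infty,0],\qquad\Psi=1\text{ on }[1,\infty),\qquad\Phi'=2\text{ on }[-1,1].
\]
With $x_0=1$ and $x_j=\ip{h,u_j}$, define
\[
    \Gc(h)=\frac12\norm h^2-\sum_{j=1}^J\Psi(x_{j-1})\Phi(x_j).
\]
The sum lies in $[0,\kappa_0J]$, where $\kappa_0=\sup\Phi$. Moreover,
\[
    \nabla\Gc(h)=h-\sum_{j=1}^Jc_ju_j,\qquad
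    c_j=\Psi(x_{j-1})\Phi'(x_j)+\mathbf 1\{j<J\}\,\Psi'(x_j)\Phi(x_{j+1}).
\]
The Hessian of the sum is tridiagonal with bounded entries. Also $0\le c_j\lesssim\abs{x_{j-1}}+\abs{x_j}$, so
\[
    \Big\lVert\sum_jc_ju_j\Big\rVert_a^2\le\sum_{j=1}^J2^{a(j+1)}c_j^2
    \lesssim1+\sum_{j=1}^J2^{aj}x_j^2\le1+\norm h_a^2 .
\]
Thus $\Gc$ is $(a,L_0)$-tame, with $L_0$ depending only on $a$.

\paragraph{Stationary points reveal $u_J$}
Suppose $\norm{\nabla\Gc(h)}<1$. If some $x_j$ were less than $1$, the first such index would satisfy
\[
    \ip{\nabla\Gc(h),u_j}=x_j-c_j\le x_j-\Phi'(x_j)\le-1,
\]
which is impossible. Hence $x_J\ge1$. The vector $P_Jh-x_Ju_J$ is an orthogonal projection of $\nabla\Gc(h)$, so its norm is less than $1$. It follows that the angle between $P_Jh$ and $u_J$ is less than $\pi/4$.

The answer to a query $(h,v)$ depends on $u_J$ only through $\ip{P_Jh,u_J}$ and $\ip{P_Jv,u_J}$. Count the projected output as one more measurement. By Lemma~\ref{lem:adaptive}, after $Q$ queries the squared norm of the projection of $u_J$ onto the span of all measured directions has mean at most $(2Q+1)2^{-J}$. It exceeds $1/2$ if the output $\hhat$ has $\norm{\nabla\Gc(\hhat)}<1$. Therefore
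\begin{equation}\label{eq:success}
    \Pb\big[\norm{\nabla\Gc(\hhat)}<1\big]\le2(2Q+1)2^{-J}.
\end{equation}

\paragraph{Scaling}
Put $r=2L_0\eps/L$, which is at most $1$ for small $\eps$, and
\begin{equation}\label{eq:scaling}
    \risk(h)=\frac{Lr^2}{L_0}\,\Gc(h/r).
\end{equation}
This risk is $(a,L)$-tame, and $\nabla\risk(h)=2\eps\nabla\Gc(h/r)$. Its initial gap is at most $4\kappa_0L_0J\eps^2/L$. Taking $J=\lfloor L\Delta/(4\kappa_0L_0\eps^2)\rfloor$ in \eqref{eq:success} proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:source}}\label{app:source}

\paragraph{Upper bound}
For $0<\delta<1/2$, the ellipsoid $\{\norm h_b\le1\}$ contains a $\delta$-net whose cardinality has logarithm $O(\delta^{-2/b})$ \cite{kt}. Project it onto $\Bc_k$ with $k=\lceil\delta^{-2/b}\rceil$. This gives a $2\delta$-net whose points satisfy $\norm h_a\le k^{a/2}$. Let $h_1$ be its point of smallest risk. Since $\nabla\risk(h^\star)=0$, we have $\risk(h_1)-\inf\risk\le2L\delta^2$. Corollary~\ref{cor:budget}, with $\Delta=2L\delta^2$ and $\alpha=1/(3L)$, gives
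\[
    \log Q(\eps)\lesssim\delta^{-2/b}+\log(1/\delta)+L^2\delta^2/\eps^2 .
\]
Now choose $\delta=(\eps/L)^{b/(1+b)}$.

\paragraph{Lower bound}
We add to $\Gc$ a hidden well, as in the classical lower bounds for global optimization \cite{ny}. Let $J$ be large, and choose $j_0$ with $J\le2^{j_0}<2J$. The space $V_{j_0}$ contains at least $e^{\kappa J}$ points of norm $2\sqrt J$ at mutual distances greater than $2\sqrt J$, where $\kappa>0$ is absolute. (Take rescaled random sign vectors and apply Hoeffding's inequality.) Draw $p$ uniformly among them, independently of $u_J$. Fix a smooth $\chi_0:\R\to[0,1]$ with $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$, and put
\[
    \chi(h)=\chi_0(\norm{h-p}^2/J),\qquad\widetilde\Gc=(1-\chi)(\Gc+\kappa_0J).
\]
Then $\widetilde\Gc\ge0=\widetilde\Gc(p)$, so $p$ is a global minimizer.

On the ball $\norm{h-p}\le\sqrt J$ we have
\[
    \Gc+\kappa_0J\lesssim J,\qquad\norm{\nabla\Gc}\lesssim J^{\frac12},\qquad
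    \norm{\nabla\chi}\lesssim J^{-\frac12},\qquad\norm{\nabla^2\chi}\lesssim J^{-1}.
\]
So the Hessian of $\widetilde\Gc$ is bounded independently of $J$, and $\nabla\widetilde\Gc-(1-\chi)\nabla\Gc$ is a bounded multiple of $h-p$. On the same ball $\norm{P_{j_0}h}\ge\norm p/2$, which gives $\norm p_a\le2^{1+a/2}\norm h_a$. Hence $\widetilde\Gc$ is $(a,L_0)$-tame, after enlarging $L_0$.

Scale $\widetilde\Gc$ as in \eqref{eq:scaling}. The minimizer $rp$ satisfies $\norm{rp}_b\le2r\sqrt J\,(4J)^{b/2}$, which is at most $1$ for a suitable $J\asymp(L/\eps)^{2/(1+b)}$.

Undo the scaling, and run the algorithm on $\Gc+\kappa_0J$. Its query points and output are independent of $p$. They meet at most $Q+1$ of the disjoint balls of radius $\sqrt J$ around the candidates. Unless they meet the ball around $p$, the run on $\widetilde\Gc$ is identical and the two gradients agree at the output. By \eqref{eq:success}, the success probability is at most
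\[
    (Q+1)e^{-\kappa J}+2(2Q+1)2^{-J}.
\]
Thus $\log Q(\eps)\gtrsim J$. \qed

\subsection{Proof of Proposition~\ref{prop:tame}}\label{app:tame}

By \eqref{eq:W}, the risk has a Lipschitz gradient on $\Hs^\ell$, and with $\sigma=\nabla_\xi W(\cdot,\mathbf jh)$,
\[
    D\risk(h;v)=\int_\Omega\sigma\cdot\mathbf jv+\int_\Lambda(\Tr h-u_0)\Tr v .
\]
Let $0<s\le1/4$. Inserting \eqref{eq:W} in the Gagliardo seminorm gives $\norm\sigma_{\Hs^s}\lesssim1+\norm h_{\Hs^{\ell+s}}$. We use three standard facts about Lipschitz domains \cite{grisvard,mclean}: extension by zero is bounded on $\Hs^s(\Omega)$, the trace maps $\Hs^{\ell-s}(\Omega)$ into $L^2(\partial\Omega)$, and the spaces $\Hs^t(\Omega)$ form an interpolation scale. The first gives
\begin{equation}\label{eq:pairing}
    \Big\lvert\int_\Omega\sigma'\cdot\mathbf jv\Big\rvert\lesssim\norm{\sigma'}_{\Hs^s}\norm v_{\Hs^{\ell-s}}
    \qquad\text{for all }\sigma'\in\Hs^s,\ v\in\Hs^\ell.
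\end{equation}
Together with the second, it yields
\begin{equation}\label{eq:dual}
    \norm{D\risk(h;\cdot)}_{(\Hs^{\ell-s})^*}\lesssim1+\norm h_{\Hs^{\ell+s}} .
\end{equation}

It remains to pass from the derivative to the gradient. By \eqref{eq:pairing} and symmetry, the Riesz map $g\mapsto\int_\Omega\mathbf jg\cdot\mathbf j(\cdot)$ is bounded from $\Hs^{\ell+s}$ to $(\Hs^{\ell-s})^*$ for $\abs s\le1/4$. It is invertible at $s=0$. Shneiberg's theorem \cite{sneiberg} states that, for an operator bounded between two complex interpolation scales, the interior parameters at which it is invertible form an open set. After complexifying, we conclude that the Riesz map is invertible for $0<s<s_0$, where $s_0\in(0,1/4)$ depends only on $\Omega$ and $\ell$.

The preimage of $D\risk(h;\cdot)$ in $\Hs^{\ell+s}\subset\Hs^\ell$ is $\nabla\risk(h)$, by uniqueness of the Riesz representer. So \eqref{eq:dual} gives $\norm{\nabla\risk(h)}_{\Hs^{\ell+s}}\lesssim1+\norm h_{\Hs^{\ell+s}}$. Proposition~\ref{prop:matern} with $s=ad/2$ finishes the proof. \qed

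\subsection{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

\paragraph{Upper bound}
The $i$-th Dirichlet eigenvalue of the square is $\asymp i$, so $\norm u_s\asymp\norm{(-\Delta)^{(1+s)/2}u}_{L^2}$. For $\abs s<1/2$ we have the fractional Hardy inequality
\[
    \norm{u/\varrho^{1+s}}_{L^2}\lesssim\norm u_s .
\]
Indeed, in one variable the domain of $(-\Delta)^{(1+s)/2}$ is $\Hs_0^{1+s}(0,1)$, where this is \cite[Theorem~1.4.4.4]{grisvard}, and we apply it in each variable separately. Thus, for $0<a<1/2$, \eqref{eq:fclass} gives
\[
    \Big\lvert\int_\Omega f(\bx,u)v\Big\rvert
    \le\norm v_{L^2}+\mu\norm{u/\varrho^{1+a}}_{L^2}\norm{v/\varrho^{1-a}}_{L^2}
    \lesssim(1+\norm u_a)\norm v_{-a}.
\]
Since $D\risk(u;v)=\ip{u,v}-\int_\Omega f(\bx,u)v$, duality shows that $\risk$ is $(a,L)$-tame, with $L$ depending only on $a$ and $\mu$. Apply Corollary~\ref{cor:budget} with $h_1=0$ and $\Delta=1$.

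\paragraph{The hard equation}
Bisect $I_0=[\frac7{16},\frac9{16})$ repeatedly, $J$ times. This gives a binary tree of intervals with $N=2^J$ leaves, in which each of the $J+1$ generations has total length $1/8$. To each interval $I$ of the tree attach the square $S_I=I\times[\abs I,2\abs I)$. The squares are disjoint, and $\abs I\le\varrho\le2\abs I$ on $S_I$.

Let $G_\Omega$ be the Dirichlet Green function. There is an absolute $\kappa_1>0$ such that
\begin{equation}\label{eq:green}
    G_\Omega(\bx,\by)\ge\kappa_1\qquad\text{for }\by\in S_I,\ \bx\in S_{I'},\ I'\text{ a child of }I.
\end{equation}
To see this, let $3I$ be the open concentric interval of three times the length. Both points lie in $\overline I\times[\abs I/2,2\abs I]$, a compact subset of the square $3I\times(0,3\abs I)\subset\Omega$. Now use the monotonicity of Green functions in the domain, and their scale invariance in the plane.

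Put $\mu_1=4/\kappa_1$, and let $A>0$ be a small amplitude. Let $\theta_I$ be independent and uniform on $[1,2]$ for the leaves, and $\theta_I=1$ for all other intervals. Let $\bar f=\mu_1A\theta_I\abs I^{-3/2}$ on $S_I$, and $\bar f=0$ outside the squares. Define
\[
    f(\bx,s)=\bar f(\bx)\min\Big\{1,\frac{\max\{s,0\}}{A\abs I^{1/2}}\Big\}
    \qquad(\bx\in S_I,\ I\ne I_0),
\]
and $f(\bx,s)=\bar f(\bx)$ elsewhere. The first two conditions of \eqref{eq:fclass} hold for small $A$ and $\mu\ge\mu_0=8\mu_1$. For the third, note that $0\le f\le\bar f$ and
\[
    \norm{\varrho\bar f}_{L^2}^2\le16\mu_1^2A^2\sum_I\abs I=2\mu_1^2A^2(J+1).
\]
By Hardy's inequality, $\risk(u)\ge\frac12\norm u^2-2\norm{\varrho\bar f}_{L^2}\norm u\ge-4\mu_1^2A^2(J+1)$. So $\inf\risk\ge-1$ for the choice
\begin{equation}\label{eq:depth}
    J+1=\lfloor(2\mu_1A)^{-2}\rfloor .
\end{equation}

\paragraph{Most leaves are switched on}
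Let $u$ be $\eps$-stationary and $g=\nabla\risk(u)$. Then $u-g\in\Hs^1_0$ solves $-\Delta(u-g)=f(\cdot,u)$, that is,
\begin{equation}\label{eq:representation}
    u(\bx)-g(\bx)=\int_\Omega G_\Omega(\bx,\by)f(\by,u(\by))\,\mathrm d\by .
\end{equation}
Let $E_I=\{\bx\in S_I:\abs{g(\bx)}>A\abs I^{1/2}\}$ and $\beta_I=\abs{E_I}/\abs{S_I}$. Since $\int_\Omega g^2/\varrho^2\le4\eps^2$,
\begin{equation}\label{eq:bad}
    \sum_I\beta_I\abs I\le16\eps^2/A^2,
\end{equation}
where the sum runs over the whole tree. The bound does not depend on the depth $J$.

Call $I$ \emph{active} if $f(\cdot,u)=\bar f$ almost everywhere on $S_I\setminus E_I$. The root is active. Suppose that $I$ is active, $\beta_I\le1/2$ and $I'$ is a child of $I$. By \eqref{eq:green}, \eqref{eq:representation} and $f\ge0$,
\[
    u-g\ge\kappa_1\cdot\tfrac12\abs I^2\cdot\mu_1A\abs I^{-3/2}=2A\abs I^{1/2}\qquad\text{on }S_{I'}.
\]
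So $u\ge A\abs{I'}^{1/2}$ on $S_{I'}\setminus E_{I'}$, and $I'$ is active. Consequently every inactive leaf has an ancestor with $\beta_I>1/2$. By \eqref{eq:bad}, the inactive leaves have total length at most $32\eps^2/A^2$.

\paragraph{Stationary points reveal $\theta$}
Fix a non-negative $\phi\in C_c^\infty((0,1)^2)$ with integral $1$. Let $\phi_I$ be $\phi$ composed with the dilation and translation taking $S_I$ to the unit square. The $\phi_I$ are orthogonal in $\Hc$, with $\norm{\phi_I}=\norm\phi$ and $\int\phi_I=\abs I^2$. For each leaf, define
\[
    \widehat\theta_I=\frac{\ip{u,\phi_I}}{\mu_1A\abs I^{1/2}}
    =\frac{\int f(\cdot,u)\phi_I}{\mu_1A\abs I^{1/2}}+\frac{\ip{g,\phi_I}}{\mu_1A\abs I^{1/2}} .
\]
This estimate is a function of $u$ alone. The first term on the right lies in $[0,\theta_I]$, and is within $2\norm\phi_\infty\beta_I$ of $\theta_I$ if $I$ is active. For the second, Bessel's inequality gives $\sum_I\ip{g,\phi_I}^2\le\norm\phi^2\eps^2$. Combining these facts with \eqref{eq:bad} and $\beta_I^2\le\beta_I$, we get $\sum_{\text{leaves}}\abs I(\widehat\theta_I-\theta_I)^2\lesssim\eps^2/A^2$. Each leaf has length $1/(8N)$, so in $\R^N$
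\begin{equation}\label{eq:recovery}
    \abs{\widehat\theta-\theta}\le\omega\sqrt N,\qquad\omega=\kappa_2\eps/A,
\end{equation}
with $\kappa_2$ absolute.

\paragraph{Counting queries}
For fixed $u$ and $v$, both $\risk(u)$ and $D\risk(u;v)$ are affine in $\theta$. An algorithm with $Q\le N/4$ queries therefore computes $\widehat\theta$ from at most $N/2$ adaptive linear measurements of $\theta$. Extend it arbitrarily to all sequences of answers, and run it first on a standard Gaussian $\theta$.

By Lemma~\ref{lem:adaptive}, given $N/2$ orthonormal measurements, the remaining component of $\theta$ is standard Gaussian in dimension $N/2$. A ball of radius $r$ in $\R^n$ has volume at most $(2\pi er^2/n)^{n/2}$. Hence \eqref{eq:recovery} has probability at most $(2e\omega^2)^{N/4}$.

The uniform law on $[1,2]^N$ has density at most $(\sqrt{2\pi}\,e^2)^N$ with respect to the Gaussian law. If $\omega$ is a sufficiently small absolute constant, \eqref{eq:recovery} thus has probability at most $2^{-N}$ under the uniform law. Fix such an $\omega$ and take $A=\kappa_2\eps/\omega$. Then $Q(\eps)>2^J/4$, and $J\asymp\eps^{-2}$ by \eqref{eq:depth}. \qed

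\subsection{Proof of Theorem~\ref{thm:hjb}}\label{app:hjb}

Let $m=2+a(d+1)/2$. By Proposition~\ref{prop:matern}, $\norm\cdot_C\asymp\norm\cdot_{\Hs^m(\Omega)}$. The maximum defining $\psi(\bp)$ is attained at the projection $\Pi(\bp)$ of $\bp$ onto the ball of radius $B$. Given $h$, define the policy $\bc=\Pi(\nabla u)$ and
\[
    \bb=\bx-\frac d2\bc,\qquad
    \Lc=\partial_t+\frac12\Delta+\bb\cdot\nabla,\qquad
    \zeta=1+\frac3d\abs\bx^2-\bc\cdot\bx+\frac d4\abs\bc^2 .
\]
A direct computation gives
\begin{equation}\label{eq:linearized}
    \Fc(h)=\Lc[(T-t)h]+\zeta,\qquad
    D\risk(h;v)=\ip{\Fc(h),\Lc[(T-t)v]}_{L^2}.
\end{equation}
The functions $\bb$ and $\zeta$ are bounded on bounded sets, uniformly in $h$. Hence there is a constant $\kappa_3$ such that
\begin{equation}\label{eq:growth}
    \risk(h)\le\kappa_3(1+\norm h^2),\qquad
    \norm{\nabla\risk(h)}^2\le\kappa_3\risk(h),\qquad
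    \ip{\nabla\risk(h),h}\ge\risk(h)-\kappa_3 .
\end{equation}

The next lemma bounds the risk by the product that appears in Cerami's compactness condition \cite{cerami}, measured in the norm $\norm\cdot_C$. Its proof smooths one step of policy iteration, which is Newton's method for the HJB equation \cite{puterman}.

\begin{lemma}\label{lem:cerami}
For every $\eps>0$ there is $M_\eps$ such that, for all $h\in\Hs^m(\Omega)$,
\[
    \risk(h)\le\eps+M_\eps(1+\norm h_C)\norm{\Ch\nabla\risk(h)} .
\]
\end{lemma}
\begin{proof}
Let $0<\omega<\min\{1,T\}/2$, and put $\Gamma=1+\norm h_{\Hs^m}$ and $\delta=\omega\Gamma^{-1/(m-1)}$. Extend $\nabla u$ to a vector field $\bp\in\Hs^{m-1}(\R^{1+d})$ of norm $\lesssim\Gamma$, and use $\bc=\Pi(\bp)$ to extend $\bb$ and $\zeta$.

\emph{Step 1: the policy varies little at scale $\delta$.}
Take a grid of cubes of side $\sigma=\delta/\sqrt\omega\le1$. Let $P$ be the $L^2$-projection of $\bp$ onto piecewise polynomials of degree at most $\lceil m\rceil$. By the Bramble--Hilbert lemma,
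\[
    \norm{\bp-P}_{L^2}\lesssim\sigma^{m-1}\Gamma=\omega^{(m-1)/2}\le\omega^{\frac12}.
\]
Restrict $P$ to an axis-parallel segment inside a cube. The polynomial $\abs P^2-B^2$ changes sign a bounded number of times. The derivatives of $P_i$ and of $P_i/\abs P$ have the signs of polynomials of bounded degree. So each component of $\Pi(P)$ has boundedly many intervals of monotonicity on the segment, however large $P$ is.

Since $\abs\Pi\le B$, the variation of $\Pi(P)$ along an axis-parallel segment of bounded length, including jumps between cubes, is $\lesssim1/\sigma$. Translating by $y\in\R^{1+d}$ with $\abs y\le\delta$ therefore changes $\Pi(P)$ by $\lesssim\delta/\sigma=\omega^{1/2}$ in $L^1(\Omega)$. As $\Pi$ is Lipschitz, the same bound holds for $\bc$. Interpolating with the uniform bound,
\begin{equation}\label{eq:modulus}
    \norm{\bb-\bb(\cdot-y)}_{L^4(\Omega)}+\norm{\zeta-\zeta(\cdot-y)}_{L^4(\Omega)}\lesssim\omega^{\frac18}
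    \qquad(\abs y\le\delta).
\end{equation}

\emph{Step 2: evaluate the policy and smooth the result.}
Let $U\subset\R^d$ be a ball containing the $1$-neighborhood of $(-\bar X,\bar X)^d$, and let $\zeta'=\zeta\,\mathbf 1\{t<T-2\omega\}$. Solve $\Lc z=\zeta'$ on $(-1,T)\times U$ with zero terminal and lateral data. By parabolic $L^p$ theory for bounded measurable drifts \cite[Theorem~IV.9.1]{lsu}, there is a unique solution with $z,\partial_tz,\nabla z,\nabla^2z\in L^4$. Their norms are bounded independently of $h$ and $\omega$. By uniqueness, $z=0$ for $t\ge T-2\omega$, and we extend it by zero beyond $T$.

Let $\rho_\delta$ be a standard mollifier on $\R^{1+d}$ supported in the ball of radius $\delta\le\omega$, and let $z_\delta=\rho_\delta*z$. On $\Omega$,
\[
    e:=\Lc z_\delta-\zeta
    =\int\rho_\delta(y)\,[\bb-\bb(\cdot-y)]\cdot\nabla z(\cdot-y)\,\mathrm dy+(\rho_\delta*\zeta'-\zeta).
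\]
The cutoff in $\zeta'$ contributes $O(\omega^{1/2})$ in $L^2$. So H\"older's inequality and \eqref{eq:modulus} give $\norm e_{L^2(\Omega)}\lesssim\omega^{1/8}$. Fix $\omega$, independently of $h$, so that $\frac12\norm e_{L^2}^2\le\eps$.

The function $z_\delta$ vanishes for $t\ge T-\omega$, and $z$ is bounded in $\Hs^1$. Hence $w=z_\delta/(T-t)$ satisfies
\[
    \norm w_{\Hs^m(\Omega)}\lesssim\delta^{-(m-1)}\lesssim\Gamma,
\]
where the constants now depend on $\eps$.

\emph{Step 3: test the gradient.}
By \eqref{eq:linearized}, $\Lc[(T-t)(h+w)]=\Fc(h)+e$. Therefore
\[
    \norm{h+w}_C\norm{\Ch\nabla\risk(h)}\ge D\risk(h;h+w)
    =2\risk(h)+\ip{\Fc(h),e}_{L^2}\ge\risk(h)-\eps .\qedhere
\]
\end{proof}

We now turn to the iterates. Write $R_n=\risk(h_n)$, $q_n=\norm{\Ch g_n}$ and $X_n=\E\norm{h_n}_C^2$. By Lemma~\ref{lem:moments} and \eqref{eq:growth}, all $X_n$ are finite and
\[
    X_{n+1}\le X_n-2\alpha_n(\E R_n-\kappa_3)+6\kappa_3\alpha_n^2\,\E R_n .
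\]
For large $n$ we have $6\kappa_3\alpha_n\le1$. Multiplying by $\alpha_n\ge\alpha_{n+1}$ then gives
\[
    \alpha_{n+1}X_{n+1}\le\alpha_nX_n-\alpha_n^2\,\E R_n+2\kappa_3\alpha_n^2,
\]
and so
\begin{equation}\label{eq:summable}
    \sum_n\alpha_n^2\,\E R_n<+\infty .
\end{equation}

The map $\Fc:\Hs^2\to L^2$ is Lipschitz. Since $\nabla\psi$ is Lipschitz, the remainder in its linearization in the direction $v$ is pointwise $\lesssim\abs{\nabla v}^2$. As $a\ge1/2$, Sobolev embedding gives $\norm{\nabla v}_{L^4}\lesssim\norm v_C$. It follows that, for a constant $\kappa_4$,
\[
    \risk(h+v)\le\risk(h)+\ip{\nabla\risk(h),v}+\kappa_4(1+\risk(h))\norm v_C^2 .
\]
With Lemma~\ref{lem:moments} and \eqref{eq:growth}, this yields
\[
    \E_nR_{n+1}\le(1+\beta_n)R_n-\alpha_nq_n^2,\qquad\beta_n=6\kappa_3\kappa_4\alpha_n^2(1+R_n).
\]
By \eqref{eq:summable}, $\sum\beta_n<+\infty$ almost surely. The Robbins--Siegmund theorem \cite{rs} now shows that, almost surely, $R_n$ converges and $\sum\alpha_nq_n^2<+\infty$.

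Let $r_n=1+\sum_{j<n}\alpha_jq_j$ and $s_n=\sum_{j<n}\alpha_j$. By \eqref{eq:summable}, the martingale in \eqref{eq:decomp} is bounded in mean square for $\norm\cdot_C$, hence almost surely bounded. Thus $\sup_n(1+\norm{h_n}_C)/r_n<+\infty$ almost surely.

Cauchy--Schwarz, applied to the tails of $\sum\alpha_jq_j^2$, gives $r_n^2=o(s_n)$. On the other hand, $r_{n+1}^2\ge r_n^2+2\alpha_nr_nq_n$, so a positive value of $\liminf r_nq_n$ would make $r_n^2$ grow at least proportionally to $s_n$. We conclude that
\[
    \liminf_{n\to\infty}\,(1+\norm{h_n}_C)\,q_n=0\qquad\text{almost surely}.
\]
Lemma~\ref{lem:cerami} then gives $\lim R_n\le\eps$ for every $\eps>0$. \qed

\end{document}
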